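# How Erratic Can Link Prediction with Core-Fringe Data Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many network datasets consist of a fully measured core and a fringe that is seen only through its links to the core. Benson and Kleinberg found that, as fringe nodes are added, the accuracy of link prediction on the core can rise, fall, peak, or dip. We ask whether any shape is impossible.

We answer this for arbitrary networks whose fringe is added in random order. For the common neighbors score, the rises and falls of the expected accuracy sum to at most 1. This is the only constraint: any finite sequence of accuracies that satisfies it appears, to any precision, on the curve of some network. The law is special to common neighbors. For Jaccard similarity, and for every nonconstant degree weighting, the worst-case sum is $\Theta(\sqrt D)$ with $D$ fringe nodes. Large reversals separate these scores further. With $n$ core nodes, the maximum number of swings of size $\varepsilon$ is $\Theta(\varepsilon^{-2})$ for Jaccard similarity, $\Theta_\varepsilon(\log\log n)$ for fixed Adamic–Adar weights, and $\Theta_\varepsilon(\log n)$ for fixed resource allocation weights.

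## 1 Introduction

A network dataset rarely stops at the people it was meant to describe. The mailboxes of a company's employees reveal their outside correspondents, and the phone logs of a study's participants reveal everyone they called. Benson and Kleinberg [3] call the measured nodes the *core* and the others the *fringe*, and they ask whether the fringe helps to predict links within the core.

Their experiments add the fringe gradually, for instance at random or by decreasing degree, and record the accuracy of a fixed heuristic. Some of the resulting curves rise, some fall, some peak, and some dip before recovering. They reproduce these four shapes in block models and lattices, using a signal-to-noise ratio in place of accuracy.

A list of shapes that occur does not tell us which shapes cannot. A hand-picked ordering can reverse a prediction as often as we like, since each batch of nodes may outvote all earlier ones. A random ordering is different. Every prefix is a sample from the same population, so the curve reflects only the *amount* of fringe.

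**The present work: The possible accuracy curves.** We study the expected accuracy under a random ordering, with no assumptions on the network. We measure how erratic this curve is in two ways. Its *total variation* is the sum of all its rises and falls. Its number of *$\varepsilon$-swings* counts alternating rises and falls of size at least $\varepsilon$. Table 1 summarizes the results.

| Score | Largest total variation ($D$ fringe nodes) | Most $\varepsilon$-swings ($n$ core nodes, any fringe) |
|---|---|---|
| Common neighbors | $1$ | at most $1/\varepsilon$ |
| Jaccard similarity | $\Theta(\sqrt D)$ | $\Theta(\varepsilon^{-2})$ |
| Adamic–Adar | $\Theta(\sqrt D)$ | $\Theta_\varepsilon(\log\log n)$ |
| Resource allocation | $\Theta(\sqrt D)$ | $\Theta_\varepsilon(\log n)$ |

*Table 1: Worst cases over all networks with $D$ fringe nodes, or with at most $n$ core nodes. In the last two rows, each node keeps the same weight as the fringe grows. If degrees are recomputed, $\Omega_\varepsilon(n)$ swings are possible.*

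**Which curves can common neighbors produce?** The curve can change direction any number of times, but it has a total budget of 1 to spend. For example, it can pass close to $0.6, 0.9, 0.6, 0.9$ in that order. On no network can it pass through $0.5, 0.9, 0.5, 0.9$. We prove that the budget is both necessary and, up to arbitrarily small error, sufficient.

The reason is that a comparison between two candidate links goes through at most three stages on average. First the core decides it, then it is a fair coin, and finally it agrees with the verdict of the full data. Unequal weights destroy the symmetry behind the middle stage. They also let rare, heavy nodes overrule common, light ones, and this can happen once for each scale of weights. We show that the number of scales determines the number of large swings, up to a factor depending only on $\varepsilon$.

## 2 Common neighbors analysis

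We first define the curve, and then characterize it for common neighbors.

**Evaluating a score.** A network has a core $C$ of $n$ nodes, a fringe $F$ of $D$ nodes, and training edges, none of which joins two fringe nodes. Among the core pairs that are not training edges, the test edges are *positive* and all others are *negative*. We assume that both kinds exist. A *comparison* consists of a positive pair $\{u,v\}$ and a negative pair $\{w,z\}$.

Let $\sigma$ be a uniformly random ordering of $F$. For a score $s$, put
$$Z_d=s(u,v)-s(w,z),$$
computed in the training graph on $C\cup\{\sigma_1,\dots,\sigma_d\}$. Let $\phi(y)$ equal $1$, $\tfrac12$, or $0$ when $y$ is positive, zero, or negative. The curve of the comparison is $\mathbb E[\phi(Z_d)]$ for $0\le d\le D$. The *accuracy curve* $A(d)$ is its average over all comparisons.

This is the protocol of [3], with ties settled by a fair coin as in the usual AUC. Theorem 2.1 depends on this treatment of ties. The upper bounds in Section 3 do not.

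**Measuring variability.** Write $\mathrm{TV}(A)=\sum_d|A(d+1)-A(d)|$. For $0<\varepsilon<1$, let $N_\varepsilon(A)$ be the largest $k$ for which there are $d_0<\dots<d_k$ such that the differences $A(d_i)-A(d_{i-1})$ alternate in sign and have magnitude at least $\varepsilon$.

**Normal approximation.** Attach a real number $x_i$ to each fringe node. Let $\mu$ and $\nu>0$ be the mean and variance of these $D$ numbers, and put $S_d=x_{\sigma_1}+\dots+x_{\sigma_d}$ and $\rho_d^2=d(1-d/D)\nu$. Höglund's Berry–Esseen theorem for sampling without replacement [9] implies that, for $0<d<D$,
$$\sup_y\big|\Pr[S_d\le d\mu+y\rho_d]-\Phi(y)\big|=O\Big(\frac{\max_i|x_i-\mu|}{\rho_d}\Big).\tag{1}$$
Here $\Phi$ is the standard normal distribution function, and the constant is absolute. We also use the elementary bound $\mathbb V[S_d]\le d\nu$.

### 2.1 The budget

The common neighbors score is $s(u,v)=|N(u)\cap N(v)|$. For this score $Z_d=Z_0+S_d$, where $Z_0$ is an integer and each fringe node contributes a step $x_i\in\{-1,0,1\}$.

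**Theorem 2.1 (Unit budget).** *For common neighbors, $\mathrm{TV}(A)\le1$ on every network.*

*Proof.* Total variation is convex, so it suffices to treat one comparison. The word $x_{\sigma_1}\cdots x_{\sigma_D}$ is uniform over the rearrangements of a fixed multiset. We define an involution on these words.

If the walk $Z$ never visits zero, leave the word unchanged. In this case $\phi(Z_d)$ is constant. Otherwise let $\tau$ and $\tau'$ be the first and last zeros, and negate the letters in positions $\tau+1,\dots,\tau'$. These letters sum to zero, so they contain equally many $+1$'s and $-1$'s, and the multiset is preserved. The new walk $Z'$ equals $-Z$ on $[\tau,\tau']$ and $Z$ elsewhere. It has the same zeros, so the map is an involution.

It follows that $\mathbb E[\phi(Z_d)]$ is the expectation of $\tfrac12(\phi(Z_d)+\phi(Z'_d))$. When there is a zero, this last sequence equals $\phi(Z_0)$ before $\tau$, equals $\tfrac12$ on $[\tau,\tau']$, and equals $\phi(Z_D)$ after $\tau'$. Its total variation is at most 1. ∎

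By averaging over the graph, the theorem also covers any random graph model whose $D$ fringe nodes are randomly ordered. If nodes are instead added by decreasing degree, with equal degrees in random order, the proof applies within each degree class. The total variation is then at most the number of distinct fringe degrees.

### 2.2 Every way of spending the budget occurs

Call $b_0,\dots,b_k$ *elementary* if there are $\beta,\gamma\in\{0,1\}$ and $1\le p\le q\le k$ such that
$$b_i=\beta\ \ (i<p),\qquad b_i=\tfrac12\ \ (p\le i<q),\qquad b_i=\gamma\ \ (i\ge q).$$
Equivalently, $b$ takes values in $\{0,\frac12,1\}$, starts and ends in $\{0,1\}$, and has total variation at most 1.

**Lemma 2.2 (Decomposition).** *Let $k\ge1$. Every sequence $a_0,\dots,a_k$ in $[0,1]$ with total variation at most 1 is a convex combination of elementary sequences.*

*Proof.* Let $P_i$ and $Q_i$ be the cumulative rise and fall, so that $a_i=a_0+P_i-Q_i$. Increase $P_k$ and $Q_k$ by the same amount until $P_k+Q_k=1$. On the circle $\mathbb R/\mathbb Z$, consider the arcs
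$$I_i=[Q_i,\;a_0+P_i),\qquad J_i=[-P_i,\;a_0-Q_i).$$
Both have length $a_i$. For a uniform point $\xi$ on the circle, put $b_i=\frac12(\mathbf 1[\xi\in I_i]+\mathbf 1[\xi\in J_i])$. Then $\mathbb E[b_i]=a_i$. Since $I_0=J_0$ and $I_k=J_k$ on the circle, $b$ starts and ends in $\{0,1\}$.

Interpolate $P$ and $Q$ linearly. The two left endpoints move in opposite directions and together sweep the circle once. So do the two right endpoints. Hence, almost surely, the two indicators change at most twice in total, and $b$ is elementary. ∎

It remains to build a network in which different comparisons follow different elementary sequences.

**Theorem 2.3 (Characterization).** *Let $k\ge1$ and $a_0,\dots,a_k\in[0,1]$. The following are equivalent.*

1. $\sum_i|a_i-a_{i-1}|\le1$.
2. *For every $\eta>0$, there are a network and sizes $0=d_0<\dots<d_k=D$ such that the common neighbors curve satisfies $|A(d_i)-a_i|\le\eta$ for all $i$.*

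*Proof.* Theorem 2.1 shows that the second statement implies the first. For the converse, use Lemma 2.2 to choose $m$ elementary sequences, with repetition, whose average is within $\eta/3$ of $a$.

*The core.* Take groups $B_0,\dots,B_m$, and let the training edges in the core be all pairs from different groups. Pairs inside $B_1,\dots,B_m$ are test edges, so the negative pairs are exactly those inside $B_0$. All comparisons whose positive pair lies in $B_j$ will share one walk, which starts at $|B_0|-|B_j|$.

Set $|B_0|=K$ and $|B_j|=K-(2\beta-1)$, where $\beta$ is the first term of the $j$th sequence. For large $K$, the curve $A$ is within $\eta/3$ of the unweighted average of the curves of the $m$ walks.

A fringe node adjacent to exactly $B_j$ adds $+1$ to walk $j$. One adjacent to exactly $C\setminus B_j$ adds $-1$ to walk $j$. Neither affects any other walk. A fringe node of degree one affects no walk.

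*The fringe.* For a large integer $L$, put $D=L^{4k}$ and $d_i=L^{4i}$ for $i\ge1$. To a walk with parameters $(\beta,\gamma,p,q)$, give

- $L^{4(k-p)+1}$ *noise* steps of each sign, and
- $L^{4k-2p-2q+1}$ *signal* steps of sign $2\gamma-1$.

This uses at most $3mL^{4k-3}$ nodes. We fill the rest of the fringe with nodes of degree one.

Fix $i\ge1$ and write $\lambda=L^{2(i-p)+1/2}$. Among the first $d_i$ nodes, the expected number of noise steps is $2\lambda^2$ and the expected number of signal steps is $\lambda L^{2(i-q)+1/2}$. Let $L\to\infty$.

- If $i<p$, both expectations vanish, so $\mathbb E[\phi(Z_{d_i})]\to\beta$.
- If $p\le i<q$, then $\lambda\to\infty$ and $d_i/D\to0$. By (1), the sum of the noise steps divided by $\lambda$ tends to a centered normal of variance 2. The other terms are $o(\lambda)$ in probability, so the limit is $\frac12$.
- If $i\ge q$, the signal count has mean at least $\lambda\sqrt L\to\infty$ and variance at most its mean. The noise sum is centered with variance at most $2\lambda^2$. By Chebyshev's inequality the limit is $\gamma$.

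For large $L$, each walk therefore follows its elementary sequence to within $\eta/3$. ∎

In particular, common neighbors makes at most $1/\varepsilon$ swings of size $\varepsilon$, and every integer below $1/\varepsilon$ can be reached.

## 3 Analysis of other score functions

We now turn to scores that normalize or weight the common neighbors. Their curves can carry a sawtooth, much like the coverage probabilities of binomial confidence intervals [5].

**Lemma 3.1 (Sawtooth).** *Fix $0<\theta<\frac12$ and $\kappa\in\mathbb R$, and put $y_d=\theta d+\kappa$. Mark $\lfloor\theta D\rfloor$ fringe nodes, let $X_d$ count the marked nodes among the first $d$, and put $B(d)=\mathbb E[\phi(X_d-y_d)]$. There are $c>0$ and $d_*$, independent of $D$, such that for $d_*\le d\le D/2$:*

1. *if $[y_d,y_{d+1}]$ contains no integer, then $B(d+1)-B(d)\ge c/\sqrt d$;*
2. *if $y_d$ is an integer, then $B(d+1)-B(d)\le-c/\sqrt d$.*

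*Moreover, $\mathrm{TV}(B)=\Omega(\sqrt D)$.*

*Proof.* Let $x=\lfloor y_d\rfloor$, which is within $O(1)$ of $\mathbb E[X_d]$. Stirling's formula gives $\Pr[X_d=x]=\Omega(1/\sqrt d)$. Given $X_d=x$, the next node is marked with probability $\pi=\theta+O(1/D)$. The increment equals $\pi\Pr[X_d=x]$ in the first case and $(\pi-\frac12)\Pr[X_d=x]$ in the second.

Each integer lies in at most two of the intervals $[y_d,y_{d+1}]$. So the first case holds for at least $(\frac12-\theta)D-O(1)$ values of $d\le D/2$, which gives the last claim. ∎

**Separating small and large swings.** Let $V_\delta(A)$ be the least total variation of a $[0,1]$-valued sequence that is everywhere within $\delta$ of $A$. This is a form of truncated variation [11]. The definition gives
$$N_\varepsilon(A)\le 2V_{\varepsilon/4}(A)/\varepsilon,\qquad \mathrm{TV}(A)\le V_\delta(A)+2\delta D.\tag{2}$$
Averaging the approximating sequences shows that $V_\delta$ is convex, so it is enough to bound it for one comparison. We may also cut the range of $d$ into intervals and approximate on each, at a cost of at most 1 per cut.

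### 3.1 Jaccard similarity and its relatives

Call a score *algebraic* if
$$s(u,v)=g\big(|N(u)\cap N(v)|,\,|N(u)|,\,|N(v)|\big)$$
for a fixed semialgebraic function $g:\mathbb R^3\to\mathbb R$. Jaccard similarity, $|N(u)\cap N(v)|/|N(u)\cup N(v)|$, is algebraic, where we assign the value 0 to undefined expressions. So are the Salton, Sørensen, hub-promoted, hub-depressed, Leicht–Holme–Newman, and preferential attachment indices among the local scores of [12].

We use the following uniform finiteness property [7, Chapter 3]. If $f(y,\theta)$ is semialgebraic with values in $\{0,\frac12,1\}$, then there is a $K$ such that, for every parameter vector $\theta$, the real line splits into at most $K$ intervals and points on which $f(\cdot,\theta)$ is constant.

**Theorem 3.2 (Boundedly many swings).** *For an algebraic score, $V_\delta(A)=O(1/\delta)$ for $0<\delta\le1$. Hence $N_\varepsilon(A)=O(\varepsilon^{-2})$ and $\mathrm{TV}(A)=O(\sqrt D)$. The constants depend only on $g$.*

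*Proof.* Fix a comparison, and classify fringe nodes by their neighbors among $u,v,w,z$. There are $k\le16$ nonempty classes, of sizes $m_1\le\dots\le m_k$. Let $X_j$ count the nodes of class $j$ among the first $d$. Then
$$\phi(Z_d)=f(X),\qquad f=\phi(g\circ\ell_1-g\circ\ell_2),$$
for two affine maps $\ell_1,\ell_2$, whose coefficients we treat as parameters. The counts in the first $d$ nodes are an affine function of the counts in the last $D-d$. It therefore suffices to treat $t=d/D\le\frac12$.

Call class $j$ *small* if $j<k$ and $tm_j<\delta^{-2}$. The range of $d$ splits into at most 16 intervals on which the small classes are a fixed set $\{1,\dots,l\}$. We work on one such interval.

*Step 1: Replacing the other counts by Gaussians.* For $l<j<k$, put $D_j=m_j+\dots+m_k$ and $p_j=m_j/D_j\le\frac12$, and define
$$\rho_j(r)=\sqrt{\max\{0,\;p_j(1-p_j)\,r\,(1-r/D_j)\}}.$$
Given the earlier counts, $X_j$ is hypergeometric with sample size $R_j=d-X_1-\dots-X_{j-1}$.

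Define $Y$ by keeping $Y_j=X_j$ for $j\le l$ and then setting
$$r_j=d-\sum_{i<j}Y_i,\qquad Y_j=p_jr_j+\rho_j(r_j)G_j\ \ (l<j<k),\qquad Y_k=r_k,$$
where the $G_j$ are independent standard normals. Let $\tilde A(d)=\mathbb E[f(Y)]$.

To compare this with $\mathbb E[f(X)]$, switch the coordinates to the Gaussian rule one at a time, from $j=k-1$ down to $l+1$. At step $j$, condition on $X_1,\dots,X_{j-1}$ and on the later normals. By uniform finiteness, the outcome is a step function of coordinate $j$ with $O(1)$ pieces. By (1), the switch changes the expectation by $O(\mathbb E\min\{1,1/\rho_j(R_j)\})$.

The variable $R_j$ has mean $tD_j\ge\delta^{-2}$ and variance at most its mean. With probability at least $1-4\delta^2$, it lies between $tD_j/2$ and $3tD_j/2$. In that case $\rho_j(R_j)^2\ge tm_j/16\ge\delta^{-2}/16$. Thus $\tilde A$ is within $O(\delta)$ of the true curve.

*Step 2: The variation of $\tilde A$.* Write $\tilde A(d)=\sum_x\pi_d(x)h_x(d)$. Here $\pi_d$ is the law of the small counts, and $h_x(d)$ is the Gaussian expectation with those counts fixed at $x$. For fixed $x$ and $G$, the outcome is a semialgebraic function of $d$. Uniform finiteness gives $\mathrm{TV}(h_x)\le K=O(1)$. Since $0\le h_x\le1$,
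$$\mathrm{TV}(\tilde A)\le\sum_x\Big(\mathrm{TV}(\pi_\cdot(x))+K\max_d\pi_d(x)\Big)\le K+(K+1)\sum_d\|\pi_{d+1}-\pi_d\|_1.$$

The last sum vanishes if $l=0$. Otherwise let $M=m_1+\dots+m_l\le15D/16$, and let $H_d$ count the nodes of small classes among the first $d$. The law of the small counts given $H_d$ does not depend on $d$. So $\|\pi_{d+1}-\pi_d\|_1$ is the $\ell_1$ distance between the laws of $H_{d+1}$ and $H_d$.

Put $q(h)=\Pr[H_d=h,\,H_{d+1}=h+1]$. It is proportional to a hypergeometric mass function, and hence is unimodal. For $d\ge1$, bounding the atoms of $H_d$ by (1) gives
$$\|\pi_{d+1}-\pi_d\|_1=\sum_h|q(h-1)-q(h)|=2\max_hq(h)\le\frac{4M}{D}\max_h\Pr[H_d=h]=O\Big(\sqrt{\frac{M}{Dd}}\Big).$$
Throughout our interval, $Md/D\le15\delta^{-2}$. Summing over $d$, with at most 2 for $d=0$, gives $\mathrm{TV}(\tilde A)=O(1/\delta)$.

Rescaling $\delta$ proves the first claim. The others follow from (2), with $\delta=D^{-1/2}$ for the total variation. ∎

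Both bounds are attained with a very small core.

**Theorem 3.3 (Tightness for Jaccard).** *For Jaccard similarity, there are networks with seven core nodes on which $\mathrm{TV}(A)=\Omega(\sqrt D)$. For small $\varepsilon$ and large enough $D$, they also have $N_\varepsilon(A)=\Omega(\varepsilon^{-2})$.*

*Proof.* Join each of $1,2,3$ to each of $4,5,6,7$, and add the training edges $23$, $45$, and $67$. Let $12$ and $13$ be the test edges. The negative pairs are then $46,47,56,57$. Attach $\lfloor D/3\rfloor$ marked fringe nodes to $\{1,2,3\}$ and the rest to $\{4,5,6,7\}$.

Every positive pair has score $1-1/(5+X_d)$, and every negative pair has score $1-2/(5+d-X_d)$. So $Z_d$ has the sign of $X_d-(d-5)/3$, and Lemma 3.1 applies. At each multiple $d$ of 3 with $d_*<d\le D/2$, the curve lies below both adjacent values by at least $c/\sqrt d$. This gap is at least $\varepsilon$ for $d\le c^2/\varepsilon^2$. ∎

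Jaccard similarity can also exceed the unit budget with just two swings. Use the same core, but exchange the positive and negative pairs. Attach $L^3$ fringe nodes to node 1 and $L^2$ to $\{1,\dots,5\}$. After $x$ nodes of the first kind and $y$ of the second,
$$Z=\frac3{5+y}-\frac{4+y}{5+x+y}.$$
For large $L$, this gives $A(0)=A(D)=0$ and $A(2)=1-o(1)$.

### 3.2 Degree-weighted scores

Let $\omega:\{2,3,\dots\}\to(0,\infty)$. The *$\omega$-weighted* score counts each common neighbor with weight $\omega(k)$, where $k$ is its number of neighbors in the core. For a fringe node, $k$ is simply the degree. The Adamic–Adar weights [1] are $\omega(k)=1/\log k$, and the resource allocation weights [19] are $\omega(k)=1/k$. These weights do not change with $d$; Proposition 3.8 treats the alternative.

Once again $Z_d=Z_0+S_d$, but the steps are now $0$ or $\pm\omega(k)$. We first bound the probability that such a walk lies in a short interval. For arbitrary real steps and $r>0$, define
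$$\Delta(r)=\frac1{D^2}\sum_{i,j}\min\{1,(x_i-x_j)^2/r^2\}.$$

**Lemma 3.4 (Anti-concentration).** *For every $y$,*
$$\Pr[y\le S_d\le y+r]=O\big((\min\{d,D-d\}\,\Delta(r))^{-1/2}\big).$$

*Proof.* Esseen's inequality [8] states that a sum of independent variables $\xi_i$ lies in any given interval of length $r$ with probability
$$O\Big(\big(\textstyle\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2/r^2\}\big)^{-1/2}\Big),$$
where $\xi_i'$ is an independent copy of $\xi_i$.

By taking complements, assume that $d\le D/2$. We may also assume that $D\ge4$. Condition on the unordered pairs $\{\sigma_i,\sigma_{d+i}\}$ for $i\le d$. Then $S_d$ is a sum of independent two-valued variables. The conditional probability is $O(T^{-1/2})$, where
$$T=\sum_{i\le d}T_i,\qquad T_i=\min\{1,(x_{\sigma_i}-x_{\sigma_{d+i}})^2/r^2\}.$$

We have $\mathbb E[T]\ge d\Delta(r)$. For $i\ne j$, dropping the requirement that two pairs be disjoint gives
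$$\mathbb E[T_iT_j]\le\frac{D(D-1)}{(D-2)(D-3)}\,\mathbb E[T_1]^2.$$
Hence $\mathbb V[T]\le\mathbb E[T]+O(\mathbb E[T]^2/D)=O(\mathbb E[T])$. Chebyshev's inequality gives $\Pr[T<\mathbb E[T]/2]=O(1/\mathbb E[T])$, and the lemma follows. ∎

**A core with one comparison.** The lower bounds in the next two theorems use a complete graph on $n\ge4$ nodes with two disjoint pairs removed. We make $\{u,v\}$ positive and $\{w,z\}$ negative. By symmetry $Z_0=0$. For $2\le k\le n-1$, a fringe node of degree $k$ that is adjacent to $u$ and $v$ but not to $z$ contributes $+\omega(k)$. A step $-\omega(k)$ is obtained in the same way.

**Theorem 3.5 (Only equal weights have a budget).** *Every weighted score satisfies $\mathrm{TV}(A)=O(\sqrt D)$, with an absolute constant. If $\omega$ is not constant, there are networks with a fixed core on which $\mathrm{TV}(A)=\Omega(\sqrt D)$.*

*Proof.* For the lower bound, take two weights $a>b$, and put $\theta=b/(a+b)<\frac12$. Give $\lfloor\theta D\rfloor$ marked nodes the step $a$ and the others the step $-b$. Then $Z_d=(a+b)(X_d-\theta d)$, and Lemma 3.1 applies.

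For the upper bound, fix a comparison. After negating the walk if necessary, at least half of the steps are nonnegative. List the negative steps as $-r_1\le-r_2\le\cdots$. The value $\phi(Z_d)$ can fall at the next step only if, for some $j$, that step is the $j$th on this list and $0\le Z_d\le r_j$.

Condition on $\sigma_{d+1}$ being that node. The other $D-1$ steps include $j-1$ that are at most $-r_j$ and at least $D/2$ that are nonnegative. They therefore have $\Delta(r_j)\ge(j-1)/D$. With $d'=\min\{d,D-1-d\}\ge1$, Lemma 3.4 bounds the expected fall by
$$\frac1D\Big(1+\sum_{j=2}^DO\Big(\sqrt{\frac{D}{d'(j-1)}}\Big)\Big)=O(1/\sqrt{d'}).$$
The falls thus sum to $O(\sqrt D)$, and the rises exceed the falls by at most 1. ∎

Total variation does not distinguish one nonconstant weighting from another. To count large swings, we show that the curve of a comparison is nearly monotone over short multiplicative windows, whatever its steps are.

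**Lemma 3.6 (Local monotonicity).** *Let $0<\delta\le\frac12$ and $1\le d\le D/2$. For $0\le h\le\delta^3d$, the sequence $\mathbb E[\phi(Z_{d+h})]$ is within $O(\delta)$ of a monotone $[0,1]$-valued sequence. The constant is absolute.*

*Proof.* The function $\Delta$ is continuous and tends to zero at infinity. Its limit $\Delta(0+)$ is the fraction of ordered pairs with $x_i\ne x_j$.

Suppose first that $d\Delta(0+)\le\delta^{-2}$. By averaging, there is a value $c$ from which at most a fraction $\Delta(0+)$ of the steps differ. Then $Z_{d+h}=Z_d+hc$ with probability at least $1-\delta$, and $\mathbb E[\phi(Z_d+hc)]$ is monotone in $h$.

Otherwise choose $r$ with $d\Delta(r)=\delta^{-2}$. By averaging, some $c$ satisfies
$$\frac1D\sum_i\min\{1,(x_i-c)^2/r^2\}\le\Delta(r).$$
Put $y_i=(x_i-c)\mathbf 1[|x_i-c|\le r]$ and $c'=c+\frac1D\sum_iy_i$. The probability that one of the next $h$ steps has $|x_i-c|>r$ is at most $h\Delta(r)$. The sum of their $y$-values has variance at most $hr^2\Delta(r)$. Therefore
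$$\Pr[\,|Z_{d+h}-Z_d-hc'|>r\,]\le2h\Delta(r)\le2\delta.$$
By Lemma 3.4, $\Pr[|Z_d+hc'|\le r]=O(\delta)$. Outside these two events, $Z_{d+h}$ and $Z_d+hc'$ have the same sign. The sequence $\mathbb E[\phi(Z_d+hc')]$ is monotone in $h$. ∎

Define the number of *scales* of the weights as
$$\Lambda=\big|\{\lfloor\log_2\omega(k)\rfloor:2\le k\le n\}\big|.$$
For Adamic–Adar, $\Lambda=\Theta(\log\log n)$. For resource allocation, $\Lambda=\Theta(\log n)$. The next theorem therefore completes Table 1.

**Theorem 3.7 (Swings count scales).** *Let $n\ge4$ and $0<\varepsilon<1$. Every network with at most $n$ core nodes satisfies*
$$N_\varepsilon(A)=O\big(\Lambda\,\varepsilon^{-4}\log(2/\varepsilon)\big).$$
*Some network with $n$ core nodes has $N_\varepsilon(A)\ge c_\varepsilon\Lambda-2$, where $c_\varepsilon>0$. The constants do not depend on $\omega$.*

*Proof.* *Upper bound.* Fix a comparison and $\delta\le\frac12$. Read backward from $Z_D$, the walk has steps $-x_i$, so it suffices to treat $d\le D/2$. Consider the sets
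$$F^+=\{i:x_i\ge0\},\qquad F^-=\{i:x_i\le0\},\qquad F_\ell=\{i:|x_i|\ge2^\ell\},$$
where $\ell$ runs over the $\Lambda$ scales. Call such a set $T$ *rare* at $d$ if $d|T|/D<\delta$, and *abundant* if $d|T|/D>\delta^{-2}$.

The values of $d$ at which a given set is neither form an interval whose endpoints have ratio at most $\delta^{-3}$. All these intervals are covered by $O(\Lambda\delta^{-3}\log(1/\delta))$ windows from Lemma 3.6. What remains splits into $O(\Lambda)$ intervals on which each set is rare throughout or abundant throughout. We show that on each of them the curve is within $O(\delta)$ of a sequence of total variation at most 2.

Replacing the steps in a rare set by zero changes the curve by at most $\delta$. If $F^+$ or $F^-$ is rare, this replacement makes the curve monotone. If every $F_\ell$ is rare, replacing the largest of these nested sets makes the curve constant.

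Otherwise let $\ell$ be the largest scale with $F_\ell$ abundant. The steps of magnitude at least $2^{\ell+1}$ form an empty or rare set, and we replace them by zero. At least
$$\frac{(\delta^{-2}-\delta)D}{2d}\ge\frac{D}{3d\delta^2}$$
of the remaining steps have magnitude at least $2^\ell$ and a common sign, say positive. At least as many steps are nonpositive, because $F^-$ is abundant.

One of these two groups lies at distance at least $2^{\ell-1}$ from the mean $\mu$ of the modified steps. So $\rho_d^2\ge4^\ell/(24\delta^2)$, while $\max_i|x_i-\mu|\le2^{\ell+2}$. By (1), the curve is within $O(\delta)$ of
$$\Phi\Big(\frac{Z_0+d\mu}{\rho_d}\Big)=\Phi\Big(\frac{Z_0/y+(Z_0+D\mu)\,y}{\sqrt{D\nu}}\Big),\qquad y=\sqrt{\frac d{D-d}}.$$
This function changes direction at most once, as required.

After rescaling $\delta$, we obtain $V_\delta(A)=O(\Lambda\delta^{-3}\log(1/\delta))$. Now apply (2).

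*Lower bound.* Let $L=\lceil10/(1-\varepsilon)\rceil$ and $J=\lceil4\log_2L\rceil+1$. We may assume that $\Lambda\ge2$. The degrees $2,\dots,n-1$ cover at least $\Lambda-1$ scales. Taking every $J$th scale gives weights $\omega_1,\dots,\omega_k$ with $\omega_{i+1}\ge L^4\omega_i$ and $k\ge(\Lambda-1)/J$.

Use the core with one comparison. Level $i$ consists of $L^{2(k-i)+1}$ fringe nodes with step $(-1)^i\omega_i$. Add nodes of degree one until $D=L^{2k}$. Among the first $d_j=L^{2j}$ nodes, level $i$ has expected count $L^{2(j-i)+1}$. Consequently:

- level $j$ is absent with probability at most $e^{-L}\le1/L$;
- some higher level is present with probability at most $2/L$;
- the lower levels have expected total weight at most $\omega_j\sum_{h\ge1}L^{2h+1}L^{-4h}\le2\omega_j/L$, so their weight reaches $\omega_j$ with probability at most $2/L$.

Thus $Z_{d_j}$ has sign $(-1)^j$ with probability at least $1-5/L$. This gives $k-1$ swings of size at least $1-10/L\ge\varepsilon$, and we may take $c_\varepsilon=1/J$. ∎

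An implementation might instead recompute each node's degree in the current training graph. The weights of core nodes then change with $d$, and the curve can be far more erratic.

**Proposition 3.8 (Recomputed degrees).** *Suppose that $\omega(k)\to0$ as $k\to\infty$, and that weights are computed from current degrees. For every $\varepsilon<1$ and all large $n$, some network with at most $n$ core nodes has $N_\varepsilon(A)=\Omega_\varepsilon(n)$.*

*Proof.* Take a complete bipartite graph with sides $B_0$ and $B_1$ of size $K$, and make the pairs inside $B_1$ the test edges. Add $4h$ further core nodes, which we call helpers, with signs repeating in the pattern $+,-,-,+$. Join each positive helper to all of $B_1$ and each negative helper to all of $B_0$. The fringe consists of $L^{2(4h-i)+1}$ leaves attached to helper $i$, for each $i$.

Consider a comparison whose negative pair lies in $B_0$. All nodes of $B_0\cup B_1$ have the same degree, so their contributions cancel. Take $d=L^{2j-1}$ and let $L\to\infty$. In probability, the degrees of helpers $1,\dots,j$ tend to infinity, while the other helpers keep degree $K$. So $Z_d$ tends to $\omega(K)$ times the sum of the signs of the helpers after $j$. For $j=1,3,\dots,4h-1$, this sum alternates between $-1$ and $1$.

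At most $4h(2K+4h)$ negative pairs lie outside $B_0$. With $K=\lfloor n/3\rfloor$ and $h=\lfloor cK\rfloor$, they form a fraction $O(c)$ of all negative pairs. Taking $c$ small in terms of $\varepsilon$ gives $2h-1$ swings of size at least $\varepsilon$. ∎

## 4 Discussion

Theoretical work on link prediction heuristics has mostly justified them within a generative model, such as a Euclidean [16] or hyperbolic [17] latent space. Benson and Kleinberg [3] introduced the curve studied here and exhibited several of its shapes. We know of no earlier constraint on that curve that holds for all networks.

The closest mathematical work concerns majority votes of growing size. Berend and Sapir [4] prove monotonicity for random committees of competent voters. Probst and Boulesteix [14] and Mattei and Garreau [13] study when larger ensembles do worse, and Liu [10] shows that voting curves can change direction infinitely often. A plain majority vote corresponds to a common neighbors comparison with $Z_0=0$. In our setting the core gives one side a head start, and the fringe is sampled without replacement, all the way to exhaustion. Theorem 2.3 is also in the spirit of the designed generalization curves of Chen et al. [6] for linear regression, although here the sizes of the swings are subject to an exact constraint.

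Several of our tools have precedents. Theorem 2.1 is an application of the classical reflection principle. The one-step estimate in Theorem 3.5 is a finite-population analogue of Zaitsev's bound for successive sums of independent variables with median zero (see [18]). Roos [15] proves inequalities related to Lemma 3.4 for more general permutation sums. The levels in Theorem 3.7 follow the pattern of Beigel's ODD-MAX-BIT function [2].

Our results describe worst cases of a curve averaged over orderings. A single ordering can fluctuate more, and real networks may fluctuate much less. The constructions with many large swings use very large fringes. For fixed weights this is unavoidable, since covering the whole range with the windows of Lemma 3.6 gives $N_\varepsilon(A)=O(\varepsilon^{-4}\log(2D))$. We have not determined the best dependence on $\varepsilon$ in Theorem 3.7, or an upper bound to match Proposition 3.8.

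The variety observed by Benson and Kleinberg is therefore only part of what can happen, and its limits are set by the score. Among all degree weightings, plain counting is the only one whose total response to additional fringe is bounded regardless of how much fringe there is.
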